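# FIRST-ORDER ACCURACY OF EULER'S METHOD FOR CONTROL-CONSTRAINED PROBLEMS UNDER QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper estimates the error in the Euler discretization of a nonlinear optimal control problem with a free right endpoint and no state constraints. The control set is any compact subset of $R^m$. The dynamics, the integrand, and their state derivatives are bounded and Lipschitz. Suppose that the cost grows quadratically in $L^2$ on an $L^\infty$ neighborhood of a measurable control. Then, on every sufficiently fine mesh, the discrete problem has a local minimizer whose control, state, and adjoint have error $O(h)$ in the maximum norm, the controls being compared at one suitably chosen point of each mesh interval. This removes the coercivity, convexity, and Riemann integrability hypotheses from a theorem of Dontchev and Hager, and removes the modulus of smoothness from its estimate. If instead the cost has growth of order $\gamma\ge2$ in $L^1$, then the discrete minimizers in the corresponding $L^1$ neighborhood have $L^1$ error $O(h^{1/(\gamma-1)})$. Both orders are sharp.

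**Key words.** optimal control, Euler approximation, quadratic growth, error estimates, nonconvex control constraints, measurable controls

**AMS(MOS) subject classifications.** 49M25, 49K40, 65L70

## 1. Introduction.

This paper derives error estimates in optimal control from the growth of the cost near a minimizer. With $I=[0,1]$, the problem is

$$
\begin{aligned}
&\text{minimize}\quad J(u)=\int_I g(x(t),u(t))\,dt\\
&\text{subject to}\quad \dot x(t)=f(x(t),u(t)),\quad u(t)\in U\ \text{ a.e. } t\in I,\quad x(0)=a.
\end{aligned}\tag{1}
$$

Given a mesh $0=t_0<\dots<t_N=1$, put $h_i=t_{i+1}-t_i$ and $h=\max_i h_i$. The Euler discretization of (1) is

$$
\begin{aligned}
&\text{minimize}\quad J_h(u)=\sum_{i=0}^{N-1}h_i\,g(x_i,u_i)\\
&\text{subject to}\quad x_{i+1}=x_i+h_if(x_i,u_i),\quad u_i\in U,\quad x_0=a.
\end{aligned}\tag{2}
$$

Dontchev and Hager [7, Thm. 6] proved that, on fine uniform meshes, (2) has a local minimizer whose distance from a solution of (1) in the maximum norm is

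$$O(h+\tau(u^*;h)).\tag{3}$$

Here $u^*$ is the optimal control and $\tau$ is the averaged modulus of smoothness [16]. They assume that $U$ is closed and convex, that $f$ and $g$ are twice continuously differentiable, that $u^*$ is Riemann integrable, and that the discrete second variation is coercive on $U-U$, uniformly in the mesh. The bound (3) is of order $h$ only when $u^*$ has bounded variation.

We take $U$ compact, and $f$, $g$, $\nabla_xf$, $\nabla_xg$ bounded and Lipschitz. The setting of [7] reduces to this one by localization. Our only assumption on the measurable control $u^*$ is that, for some $\alpha>0$ and $\varepsilon>0$,

$$J(u)-J(u^*)\ge\alpha\|u-u^*\|_2^2\quad\text{for every control } u \text{ with } \|u-u^*\|_\infty\le\varepsilon.\tag{4}$$

The main result, Theorem 3, replaces (3) by $O(h)$ under this assumption. The set $U$ need not be convex, the data need not be differentiable in $u$, and $u^*$ may be discontinuous everywhere. The discrete control $u_i$ is compared with $u^*(s_i)$ for a suitable $s_i\in[t_i,t_{i+1})$. An example shows that the nodes $t_i$ cannot serve this purpose in general. The points $s_i$ only identify the local minimizer in question; the scheme (2) is unchanged.

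Later analyses of Euler's method have largely followed [7] in passing through a regularity property of the optimality system; see [4], [13], and the survey [12]. We compare costs instead. The points $s_i$ are selected by a rounding lemma, so that sampling errors cancel. A discrete minimizer is then rearranged in time to produce a control to which (4) applies. The rearrangement is needed because the neighborhood in (4) may contain no step function at all.

Section 2 sets up the framework. Section 3 proves a uniform estimate for any approximation of the cost whose error has a small Lipschitz constant. Section 4 treats growth in $L^1$. Section 5 applies both results to Euler's method and gives examples. The appendix shows that the hypotheses of [7] imply ours. Related work is discussed in remarks following the results.

## 2. Abstract theory.

Throughout, $U\subset R^m$ is nonempty and compact. The functions $f:R^n\times U\to R^n$ and $g:R^n\times U\to R$ are differentiable in $x$, and $f$, $g$, $\nabla_xf$, $\nabla_xg$ are bounded and Lipschitz on $R^n\times U$. A *control* is a measurable map $u:I\to U$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(I)$. A function has *size* $L$ if it is bounded by $L$ and Lipschitz with constant $L$. Generic constants $c$ depend only on $f$, $g$, and $U$. Generic constants $C$ may also depend on the constants in the growth condition. Neither depends on the mesh.

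Let $H(x,u,\lambda)=g(x,u)+\lambda^Tf(x,u)$. For a control $u$, let $x^u$ be its state, and let $\lambda^u$ solve

$$\dot\lambda=-\nabla_xH(x^u,u,\lambda),\qquad\lambda(1)=0.$$

The functions $x^u-a$ and $\lambda^u$ have size $c$. Define

$$H^u(t,p)=H(x^u(t),p,\lambda^u(t)),\qquad\delta(u,w)=\|x^u-x^w\|_\infty+\|\lambda^u-\lambda^w\|_\infty.$$

For the reference control $u^*$ we write $x^*$, $\lambda^*$, and $H^*$. The first lemma collects standard facts.

**LEMMA 1.** *For all controls $u,w$, all $s,t\in I$, and all $p,q\in U$,*

$$\delta(u,w)\le c\|u-w\|_1,\tag{5}$$

$$\big|[H^u(t,p)-H^u(t,q)]-[H^w(s,p)-H^w(s,q)]\big|\le c\big(|t-s|+\delta(u,w)\big)|p-q|.\tag{6}$$

*Moreover, with $y=x^u-x^w$,*

$$J(u)-J(w)=\int_I[H^w(t,u(t))-H^w(t,w(t))]\,dt+R(u,w),\tag{7}$$

*where*

$$R(u,w)=\int_0^1\!\!\int_I[\nabla_xH(x^w+\theta y,u,\lambda^w)-\nabla_xH(x^w,w,\lambda^w)]^Ty\,dt\,d\theta\tag{8}$$

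*satisfies $|R(u,w)|\le c\|y\|_\infty\|u-w\|_1\le c\|u-w\|_1^2$.*

*Proof.* Gronwall's inequality gives (5). For bounded $\lambda$, the gradient of $H(x,p,\lambda)-H(x,q,\lambda)$ with respect to $(x,\lambda)$ is bounded by $c|p-q|$, which gives (6). Integration by parts yields

$$J(u)-J(w)=\int_I\big[H(x^u,u,\lambda^w)-H(x^w,w,\lambda^w)-\nabla_xH(x^w,w,\lambda^w)^Ty\big]\,dt.$$

Adding and subtracting $H(x^w,u,\lambda^w)$ gives (7) and (8). The bracket in (8) is bounded by $c(|y|+|u-w|)$, so the estimate for $R$ follows from (5). □

We will use the following consequence of (6). If $H^*(s,u^*(s))\le H^*(s,u^*(t))$, then

$$H^*(t,u^*(s))-H^*(t,u^*(t))\le c\,|t-s|\,|u^*(s)-u^*(t)|.\tag{9}$$

Given a mesh, let $I_i=[t_i,t_{i+1})$. A *step control* has a constant value $u_i$ on each $I_i$, so the step controls form the compact set $U^N$. A function $\hat J:U^N\to R$ is an *approximate cost with defect* $\beta$ if

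$$|(\hat J-J)(u)-(\hat J-J)(w)|\le\beta\|u-w\|_1\quad\text{for all step controls } u,w.\tag{10}$$

Such a function is continuous. We show in §5 that $J_h$ has defect $ch$.

A *sample* of $u^*$ is a step control $v$ with $v_i=u^*(s_i)$, where $s_i\in I_i$. It is a sample *from* a set $I_0$ if every $s_i$ lies in $I_0$. Its *discrepancy* is

$$D(v)=\sup\left|\int_0^\xi[\phi(t,v(t))-\phi(t,u^*(t))]\,dt\right|,$$

where the supremum is over $\xi\in I$ and functions $\phi:I\times U\to R$ of size 1. Clearly $D(v)\le\|v-u^*\|_1$, but $D(v)$ can be much smaller. Take for $\phi$ multiples of the components of $f(x^*(t),p)$ and $\nabla_xH(x^*(t),p,\lambda^*(t))$. Gronwall's inequality then gives

$$\delta(v,u^*)\le cD(v).\tag{11}$$

Samples will be chosen by the next lemma.

**LEMMA 2.** *Let $F:I\to R^\nu$ and $\varphi:I\to R$ be bounded and measurable, with $|F|\le b$, and let $I_0\subset I$ have full measure. For every mesh there exist $s_i\in I_i\cap I_0$ such that*

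$$\left|\sum_{i<j}h_iF(s_i)-\int_0^{t_j}F\,dt\right|\le2\nu bh\quad(0\le j\le N),\qquad\sum_ih_i\varphi(s_i)\le\int_I\varphi\,dt.$$

*Proof.* In finite dimensions, the mean of a function lies in the convex hull of its values. Hence there are a finite set $S_i\subset I_i\cap I_0$ and a probability vector $\pi_i$ on $S_i$ whose averages $\pi_i(F)$ and $\pi_i(\varphi)$ equal the means of $F$ and $\varphi$ over $I_i$. Call a probability vector *pure* if it has only one nonzero entry.

We modify these vectors in stages $j=1,\dots,N$. After stage $j$, at most $\nu$ of $\pi_0,\dots,\pi_{j-1}$ will be impure, and

$$\sum_{i<j}h_i\pi_i(F)=\int_0^{t_j}F\,dt,\qquad\sum_{i<j}h_i\pi_i(\varphi)\le\int_0^{t_j}\varphi\,dt.\tag{12}$$

At the start of stage $j$, (12) holds by induction and the choice of $\pi_{j-1}$. Suppose that $r$ of the first $j$ vectors are impure. The ways of replacing these $r$ vectors by probability vectors on the same sets, while keeping the equality in (12), form a nonempty polytope. It is defined by nonnegativity and $r+\nu$ equations. Move to a vertex that minimizes the second sum in (12). A vertex has at most $r+\nu$ nonzero entries, so at most $\nu$ vectors remain impure.

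After stage $N$, replace each impure $\pi_i$ by the unit mass at a point of its support where $\varphi$ is least. Every vector is now a unit mass at some $s_i$, and the inequality for $\varphi$ holds. Pure vectors are never altered. Therefore the final vectors with $i<j$ differ from those after stage $j$ for at most $\nu$ indices. Each of these changes the first sum in (12) by at most $2bh$. □

*Remark* 1. Lemma 2 is the vector balancing theorem of Bárány and Grinberg [2], with their proof adapted to carry one extra inequality. Sum-up rounding [15] plays a similar role in mixed-integer control, where relaxed controls are rounded. The use of (10) together with a growth condition is a familiar device in perturbation theory; see [3, Prop. 4.32]. That device compares two costs on a common feasible set. Here the feasible sets differ, and most of the work below is caused by this difference.

## 3. Weak local minimizers.

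In this section we assume (4). Let $I_0$ be the set of $t\in I$ for which

$$H^*(t,p)-H^*(t,u^*(t))\ge\alpha|p-u^*(t)|^2\quad\text{whenever } p\in U \text{ and } |p-u^*(t)|<\varepsilon.\tag{13}$$

Fix a partition of $U$ into Borel sets $U_1,\dots,U_K$ of diameter less than $\varepsilon$.

**LEMMA 3.** *If* (4) *holds, then:*

(a) *$I_0$ has full measure.*

(b) *There is $\kappa>0$ such that $|u^*(s)-u^*(t)|\le\kappa|s-t|$ whenever $s,t\in I_0$ and $|u^*(s)-u^*(t)|<\varepsilon$.*

(c) *Every mesh admits a sample $v$ from $I_0$ with $D(v)\le Ch$. The points $s_i$ can be chosen outside any given null set.*

*Proof.* (a) Fix $p\in U$ and $\zeta>0$. Suppose that

$$|p-u^*(t)|\le\varepsilon\quad\text{and}\quad H^*(t,p)-H^*(t,u^*(t))\le\alpha|p-u^*(t)|^2-\zeta$$

on a set of positive measure. Let $u=p$ on a subset of measure $\sigma$, and let $u=u^*$ elsewhere. By Lemma 1,

$$J(u)-J(u^*)\le\alpha\|u-u^*\|_2^2-\zeta\sigma+c\sigma^2,$$

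which contradicts (4) for small $\sigma$. Now let $p$ range over a countable dense subset of $U$, let $\zeta$ range over the positive rationals, and use continuity in $p$.

(b) By (13) at $s$, inequality (9) applies. By (13) at $t$, its left side is at least $\alpha|u^*(s)-u^*(t)|^2$. Thus (b) holds with $\kappa=c/\alpha$.

(c) Let $\chi_k$ be the indicator of $E_k=\{t\in I_0:u^*(t)\in U_k\}$. Apply Lemma 2 with $F=(\chi_1,\dots,\chi_K)$ and $\varphi=0$, after deleting the given null set from $I_0$. If $\hat\chi_k$ is the step function with values $\chi_k(s_i)$, then

$$\left|\int_0^\xi(\hat\chi_k-\chi_k)\,dt\right|\le(2K+1)h\quad\text{for every }\xi\in I.\tag{14}$$

Let $\phi$ have size 1. By (b), the function $t\mapsto\phi(t,u^*(t))$ is Lipschitz on $E_k$ with constant $1+\kappa$. Extend it from $E_k$ to a function $\phi_k$ of size $1+\kappa$ on $I$. Then, almost everywhere,

$$\phi(t,u^*(t))=\sum_k\phi_k(t)\chi_k(t),\qquad\Big|\phi(t,v(t))-\sum_k\phi_k(t)\hat\chi_k(t)\Big|\le(2+\kappa)h.$$

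By (14) and integration by parts, $|\int_0^\xi\phi_k(\hat\chi_k-\chi_k)\,dt|\le Ch$. Hence $D(v)\le Ch$. □

The argument for (b) is the one commonly used to prove Lipschitz continuity of optimal controls; compare [10]. Here it says that $u^*$ is Lipschitz on each of finitely many measurable sets. These sets may be interlaced in any manner.

**THEOREM 1.** *If* (4) *holds, then there exist $C$ and $\eta_0>0$ with the following property. Let $v$ be a sample from $I_0$ on some mesh, let $\hat J$ be an approximate cost with defect $\beta$, and suppose that*

$$\eta:=h+D(v)+\beta\le\eta_0.$$

*Then $\hat J$ attains its minimum over the step controls $u$ with $\|u-v\|_\infty\le\varepsilon/2$. Every minimizer $\hat u$ is a local minimizer of $\hat J$ on $U^N$ and satisfies*

$$\|\hat u-v\|_\infty+\delta(\hat u,u^*)\le C\eta.$$

*Proof.* A minimizer exists by compactness. Put

$$\mu=\|\hat u-v\|_\infty,\qquad e=\|\hat u-v\|_1\le\mu.$$

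By (5) and (11), $\delta(\hat u,u^*)\le c(e+\eta)$. It therefore suffices to prove that $\mu\le C\eta$. Local minimality then follows by taking $C\eta_0<\varepsilon/2$.

We may assume that $\mu>\eta$. Define

$$\ell=\sqrt{\mu\eta},\qquad\text{so that}\qquad\eta<\ell<\mu.$$

Since $\mu\le\varepsilon/2$, we can take $\eta_0$ so small that $\ell\le1$ and $6\kappa\ell<\varepsilon$.

*Step* 1: *A pointwise bound.* Let $\Delta_i=H^*(s_i,\hat u_i)-H^*(s_i,v_i)$. By (13),

$$\Delta_i\ge\alpha|\hat u_i-v_i|^2\ge0.\tag{15}$$

Let $w$ be obtained from $\hat u$ by replacing the single value $\hat u_i$ with $v_i$. Since $\hat J(\hat u)\le\hat J(w)$, (10) gives

$$J(w)-J(\hat u)\ge-\beta h_i|\hat u_i-v_i|.$$

On the other hand, we can expand about $\hat u$ by (7). The remainder is at most $chh_i|\hat u_i-v_i|$ because $U$ is bounded. Using (6), we obtain

$$J(w)-J(\hat u)\le-h_i\Delta_i+c\big(h+\delta(\hat u,u^*)\big)h_i|\hat u_i-v_i|.$$

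Thus $\Delta_i\le c(e+\eta)|\hat u_i-v_i|$ for every $i$, and (15) implies that

$$\mu\le C(e+\eta).\tag{16}$$

*Step* 2: *Rearrangement.* Since $h<\ell\le1$, consecutive mesh intervals can be grouped into *blocks* with lengths between $\ell$ and $3\ell$. There are at most $1/\ell$ blocks.

Fix a block $B$. Call $s,t\in B\cap I_0$ equivalent if $|u^*(s)-u^*(t)|<\varepsilon$. By Lemma 3(b), equivalent points satisfy $|u^*(s)-u^*(t)|\le3\kappa\ell<\varepsilon/2$, so the relation is transitive. Values of $u^*$ on different classes are at least $\varepsilon$ apart. Hence there are at most $K$ classes, and each is measurable.

For a class $Z$, the function

$$\psi(p)=\max\{0,\,1-\operatorname{dist}(p,u^*(Z))/\varepsilon\}$$

has size $1+1/\varepsilon$. It equals 1 on $u^*(Z)$ and vanishes at the values of $u^*$ on the other classes of $B$. Integrating $\psi(v)-\psi(u^*)$ over $B$ gives

$$\Big|\operatorname{meas}Z-\sum_{i:\,s_i\in Z}h_i\Big|\le CD(v).$$

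Discard indices with $s_i\in Z$, one at a time, until the sum of the remaining $h_i$ is at most $\operatorname{meas}Z$. The discarded intervals have total length at most $CD(v)+h\le C\eta$. Call the remaining indices *matched*, and assign to them pairwise disjoint measurable sets $T_i\subset Z$ with $\operatorname{meas}T_i=h_i$.

Do this for every class of every block. Then

$$\sum_{i\text{ unmatched}}h_i\le C\eta/\ell=C\ell/\mu,\tag{17}$$

$$|t-s_i|\le3\ell\quad\text{and}\quad|u^*(t)-v_i|\le3\kappa\ell\quad\text{for } t\in T_i.\tag{18}$$

Define a control $\tilde u$ by setting $\tilde u=\hat u_i$ on $T_i$ and $\tilde u=u^*$ outside the sets $T_i$. By (18),

$$\|\tilde u-u^*\|_\infty\le\mu+3\kappa\ell\le\min\{\varepsilon,C\mu\}.\tag{19}$$

*Step* 3: *Transfer of integrals.* We claim that if $\Phi:I\times U\times U\to R$ has size $L$, then

$$\left|\int_0^\xi[\Phi(t,\tilde u,u^*)-\Phi(t,\hat u,v)]\,dt\right|\le CL\ell\quad\text{for every }\xi\in I.\tag{20}$$

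Write $\Phi(t,p,q)=\Phi(t,q,q)+\Phi_0(t,p,q)$. The first term contributes at most $cLD(v)\le cL\ell$. The function $\Phi_0$ has size $cL$ and satisfies $|\Phi_0(t,p,q)|\le L|p-q|$. In particular, $\Phi_0(t,\tilde u,u^*)$ vanishes outside the sets $T_i$.

The block containing $\xi$ contributes at most $CL\ell$. Consider the blocks to its left. For a matched index $i$, the sets $T_i$ and $I_i$ have equal measure and lie in the same block. By (18), both $\Phi_0(t,\tilde u,u^*)$ on $T_i$ and $\Phi_0(t,\hat u,v)$ on $I_i$ are within $CL\ell$ of $\Phi_0(s_i,\hat u_i,v_i)$. Hence the matched indices contribute at most $CL\ell$ in total. By (17), the unmatched intervals contribute at most $L\mu\cdot C\ell/\mu$. This proves (20).

Apply (20) to $\Phi=|p-q|$. Apply it also to the components of $f(x^{\hat u}(t),p)$, and use Gronwall's inequality. The results are

$$e\le\|\tilde u-u^*\|_1+C\ell,\qquad\|x^{\tilde u}-x^{\hat u}\|_\infty\le C\ell.\tag{21}$$

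*Step* 4: *Comparison of costs.* We show that

$$J(\tilde u)-J(u^*)\le J(\hat u)-J(v)+C\mu\ell.\tag{22}$$

Expand both differences by (7). For $t\in T_i$, relations (6), (9), and (18) give

$$
\begin{aligned}
H^*(t,\hat u_i)-H^*(t,u^*(t))&=[H^*(t,\hat u_i)-H^*(t,v_i)]+[H^*(t,v_i)-H^*(t,u^*(t))]\\
&\le\Delta_i+C\ell\mu+C\ell^2.
\end{aligned}
$$

Here (9) applies because $s_i\in I_0$ and $|u^*(t)-v_i|<\varepsilon$. For any $i$ and $t\in I_i$, (6) and (11) give

$$H^v(t,\hat u_i)-H^v(t,v_i)\ge\Delta_i-c\eta\mu.$$

Since $\Delta_i\ge0$ for the unmatched indices as well, it follows that

$$\int_I[H^*(t,\tilde u)-H^*(t,u^*)]\,dt\le\int_I[H^v(t,\hat u)-H^v(t,v)]\,dt+C\mu\ell.\tag{23}$$

To compare the remainders, let $y=x^{\tilde u}-x^*$ and $z=x^{\hat u}-x^v$. By (5) and the state equation, $z$ has size $c\mu$. By (19), (21), and (11),

$$\|y\|_\infty\le C\mu,\qquad\|y-z\|_\infty\le C\ell.$$

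For $0\le\theta\le1$, the function

$$\Phi_\theta(t,p,q)=\big[\nabla_xH(x^v(t)+\theta z(t),p,\lambda^v(t))-\nabla_xH(x^v(t),q,\lambda^v(t))\big]^Tz(t)$$

has size $C\mu$, and $R(\hat u,v)=\int_0^1\int_I\Phi_\theta(t,\hat u,v)\,dt\,d\theta$.

Let $b_1$ be the bracket in formula (8) for $R(\tilde u,u^*)$, and let $b_2$ be the bracket in $\Phi_\theta(t,\tilde u,u^*)$. Then $|b_1|\le C\mu$ by (19). Also $|b_1-b_2|\le C\ell$, by (11) and the bound for $y-z$. Consequently,

$$|b_1^Ty-b_2^Tz|\le|b_1|\,|y-z|+|b_1-b_2|\,|z|\le C\mu\ell.$$

Applying (20) to $\Phi_\theta$ with $L=C\mu$, we conclude that $|R(\tilde u,u^*)-R(\hat u,v)|\le C\mu\ell$. Together with (23), this proves (22).

*Step* 5: *Conclusion.* Since $\hat J(\hat u)\le\hat J(v)$, (10) gives $J(\hat u)-J(v)\le\beta e\le\mu\ell$. By (19), the growth condition (4) applies to $\tilde u$, and (22) yields

$$\alpha\|\tilde u-u^*\|_1^2\le\alpha\|\tilde u-u^*\|_2^2\le C\mu\ell.$$

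Recall that $\eta<\ell<\sqrt{\mu\ell}$. By (21), $e\le C\sqrt{\mu\ell}$, and then (16) gives $\mu\le C\sqrt{\mu\ell}$. Thus $\mu\le C\ell=C\sqrt{\mu\eta}$, and so $\mu\le C\eta$. □

## 4. Growth in $L^1$.

Theorem 1 holds the jumps of the discrete control in place. We now allow them to move. The basic inequality needs no growth assumption.

**THEOREM 2.** *Suppose that $u^*(t)$ minimizes $H^*(t,\cdot)$ over $U$ for almost every $t$. Then every mesh admits a sample $v$ with the following properties.*

(a) *$\|v-u^*\|_1\le2\|u-u^*\|_1$ for every step control $u$, and $\|v-u^*\|_1\to0$ as $h\to0$.*

(b) *If $\hat J$ is an approximate cost with defect $\beta$, and $\hat u$ is a step control with $\hat J(\hat u)\le\hat J(v)$, then*

$$J(\hat u)-J(u^*)\le(ch+3\beta)\|\hat u-u^*\|_1.\tag{24}$$

*Proof.* Apply Lemma 2 on the set of times at which $u^*(t)$ minimizes $H^*(t,\cdot)$, with

$$F(s)=f(x^*(s),u^*(s)),\qquad\varphi(s)=\frac1{h_i}\int_{I_i}|u^*(s)-u^*(t)|\,dt\quad(s\in I_i).$$

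Then $\|v-u^*\|_1=\sum_ih_i\varphi(s_i)\le\int_I\varphi\,dt$. By the triangle inequality, the last integral is at most $2\|u-u^*\|_1$ for every step control $u$. It tends to zero with $h$, as one sees by approximating $u^*$ in $L^1$ by continuous functions. This proves (a).

On $I_i$ we have $|f(x^*(t),v_i)-F(s_i)|\le ch$. Lemma 2 therefore gives

$$\left|\int_0^\xi[f(x^*,v)-f(x^*,u^*)]\,dt\right|\le ch\quad\text{for every }\xi\in I.$$

By Gronwall's inequality, $\|x^v-x^*\|_\infty\le ch$, and hence $|R(v,u^*)|\le ch\|v-u^*\|_1$. By (9), the integrand of (7) for the pair $(v,u^*)$ is at most $ch|v(t)-u^*(t)|$. Using (a), we obtain

$$J(v)-J(u^*)\le ch\|v-u^*\|_1\le2ch\|\hat u-u^*\|_1.$$

Finally, (10) and (a) give $J(\hat u)-J(v)\le\beta\|\hat u-v\|_1\le3\beta\|\hat u-u^*\|_1$. Adding the last two estimates proves (24). □

Consider the following condition, in which $\alpha>0$, $\gamma\ge2$, and $0<\rho\le\infty$:

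$$J(u)-J(u^*)\ge\alpha\|u-u^*\|_1^\gamma\quad\text{for every control } u \text{ with } \|u-u^*\|_1\le\rho.\tag{25}$$

**COROLLARY 1.** *Suppose that* (25) *holds and that $h$ is sufficiently small; any $h$ is allowed if $\rho=\infty$. Then an approximate cost with defect $\beta$ attains its minimum over the step controls with $\|u-u^*\|_1\le\rho$, and every minimizer $\hat u$ satisfies*

$$\|\hat u-u^*\|_1\le\left(\frac{ch+3\beta}{\alpha}\right)^{1/(\gamma-1)}.$$

*If $\gamma=2$, then $u^*$ agrees almost everywhere with a function of bounded variation.*

*Proof.* Repeat the proof of Lemma 3(a) with $\alpha$ replaced by 0 and with no restriction on $|p-u^*(t)|$. This shows that $u^*$ satisfies the hypothesis of Theorem 2. For small $h$, the sample $v$ of that theorem has $\|v-u^*\|_1\le\rho$. Thus a minimizer $\hat u$ exists, and $\hat J(\hat u)\le\hat J(v)$. The estimate follows from (24) and (25).

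Let $\gamma=2$. Taking $\hat J=J$ and $\hat u=v$ in (24) gives $\|v-u^*\|_1\le Ch$ on every fine mesh. For small $\sigma>0$, consider the two meshes whose interior nodes are the even and the odd multiples of $\sigma$. Let $v^1$ and $v^2$ be their samples. Any two points $t$ and $t+\sigma$ of $[0,1)$ lie in a common interval of one of these meshes. Hence

$$\int_0^{1-\sigma}|u^*(t+\sigma)-u^*(t)|\,dt\le2\|v^1-u^*\|_1+2\|v^2-u^*\|_1\le C\sigma.$$

This bound on translations implies bounded variation. □

## 5. Euler's method.

For a step control $u$, let $x_i$ be the discrete state in (2). Define the discrete adjoint by

$$\lambda_i=\lambda_{i+1}+h_i\nabla_xH(x_i,u_i,\lambda_{i+1}),\qquad\lambda_N=0.$$

**LEMMA 4.** *For every step control $u$ and every $i$,*

$$|x_i-x^u(t_i)|+|\lambda_i-\lambda^u(t_i)|+|J_h(u)-J(u)|\le ch.$$

*Moreover, $J_h$ is an approximate cost with defect $ch$.*

*Proof.* Append the accumulated cost to the state, and let $G=(f,g)$ be the right side of the enlarged system. Write $\nabla G$ for its derivative with respect to the enlarged state. Let $X_i$ be the Euler iterates and $Y_i$ the exact values at $t_i$. Since the control is constant on $I_i$, Taylor's formula gives

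$$Y_{i+1}=Y_i+h_iG(Y_i,u_i)+h_i^2W_i,$$

$$W_i=\int_0^1(1-\theta)(\nabla G\,G)(Y(t_i+\theta h_i),u_i)\,d\theta,$$

where $Y(\cdot)$ is the exact solution. The function $\nabla G\,G$ is bounded and Lipschitz. The errors $e_i=Y_i-X_i$ satisfy $e_0=0$ and

$$e_{i+1}=e_i+h_iA_ie_i+h_i^2W_i,\qquad A_i=\int_0^1\nabla G(X_i+\theta e_i,u_i)\,d\theta.$$

The discrete Gronwall inequality gives $|e_i|\le ch$, which proves the estimates for the state and the cost. The values $\lambda^u(t_i)$ then satisfy the discrete adjoint recursion with residual at most $chh_i$. This proves the estimate for the adjoint.

Let primes refer to a second step control $u'$. The exact solutions for $u$ and $u'$ differ by at most $c\|u-u'\|_1$, and so do the Euler iterates. Hence

$$|A_i-A_i'|+|W_i-W_i'|\le c\big(\|u-u'\|_1+|u_i-u_i'|\big).$$

Subtracting the two error recursions and using $|e_i'|\le ch$, we find that

$$|e_{i+1}-e_{i+1}'|\le(1+ch_i)|e_i-e_i'|+chh_i\big(\|u-u'\|_1+|u_i-u_i'|\big).$$

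It follows that $|e_N-e_N'|\le ch\|u-u'\|_1$. The last component of $e_N$ is $J(u)-J_h(u)$, so (10) holds with $\beta=ch$. □

We can now prove the main result.

**THEOREM 3.** *Let $U$, $f$, and $g$ be as in §2, and let $u^*$ be a measurable control satisfying* (4). *There exist $C$ and $h_0>0$ such that, for every mesh with $h\le h_0$, there are points $s_i\in[t_i,t_{i+1})$ and a local minimizer $(x^h,u^h)$ of* (2), *with adjoint $\lambda^h$, for which*

$$\max_{0\le i<N}|u^h_i-u^*(s_i)|\le Ch,$$

$$\max_{0\le i\le N}|x^h_i-x^*(t_i)|+\max_{0\le i\le N}|\lambda^h_i-\lambda^*(t_i)|\le Ch,$$

$$\max_{0\le i<N}\left|\frac{x^h_{i+1}-x^h_i}{h_i}-f(x^*(s_i),u^*(s_i))\right|\le Ch.$$

*The points $s_i$ can be chosen outside any given null set. The conclusions hold for every minimizer of* (2) *under the additional constraints $|u_i-u^*(s_i)|\le\varepsilon/2$.*

*More generally, let $v$ be any sample from the set $I_0$ defined by* (13), *with $h+D(v)$ sufficiently small. Then the same conclusions hold at its points $s_i$, with $Ch$ replaced by $C(h+D(v))$.*

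*Proof.* Let $v$ be a sample from $I_0$. By Lemma 4, Theorem 1 applies to $\hat J=J_h$ with $\eta\le c(h+D(v))$. It gives the local minimizer and the estimate for the control. It also bounds $\delta(u^h,u^*)$, and Lemma 4 converts this bound into the estimates for $x^h$ and $\lambda^h$. The difference quotient equals $f(x_i^h,u_i^h)$, so the last estimate follows from the Lipschitz continuity of $f$ and $x^*$. This proves the general statement. The first statement follows by taking the sample of Lemma 3(c). □

*Remark* 2. On a uniform mesh, the sample at the nodes satisfies

$$D(v)\le\|v-u^*\|_1\le\tau(u^*;2h)\le2\tau(u^*;h).$$

In view of the appendix, the general statement of Theorem 3 contains (3). The first statement gives order $h$ also when $\tau(u^*;h)$ tends to zero slowly or not at all.

Coercivity-based analyses have been extended to Runge–Kutta schemes [9] and to state constraints [8], for Lipschitz or more regular optimal controls. Cibulka, Dontchev, and Kruger [4] derive an Euler estimate from strong subregularity of the optimality system. Osmolovskii and Veliov [14] prove a two-norm form of subregularity under a second-order condition on an extended critical cone, for control sets described by smooth inequalities with independent active gradients. To our knowledge, no earlier result gives a uniform first-order estimate from (4) alone, or for an optimal control that is merely measurable.

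Some of those results give information that Theorem 3 does not. We do not treat state or terminal constraints. We also make no assertion about uniqueness of the discrete minimizer or about other discrete stationary points.

**COROLLARY 2.** *Suppose that* (25) *holds. For $h$ sufficiently small, every minimizer $u^h$ of $J_h$ over the step controls with $\|u-u^*\|_1\le\rho$ is a local minimizer of* (2), *and*

$$\|u^h-u^*\|_1+\max_i|x_i^h-x^*(t_i)|+\max_i|\lambda_i^h-\lambda^*(t_i)|\le Ch^{1/(\gamma-1)}.$$

*If $\rho=\infty$, this estimate holds for all global minimizers of* (2).

*Proof.* Combine Corollary 1, Lemma 4, and (5). For small $h$, the constraint $\|u-u^*\|_1\le\rho$ is inactive. □

Quadratic growth in $L^1$ is also necessary for a first-order estimate that persists under linear perturbations of the cost.

**COROLLARY 3.** *For a control $u^*$, the following statements are equivalent.*

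(a) *Condition* (25) *holds with $\gamma=2$, $\rho=\infty$, and some $\alpha>0$.*

(b) *There is $M>0$ such that, for every mesh and every $r\in L^\infty(I;R^m)$, each global minimizer $\hat u$ of $J_h(u)+\int_Ir^Tu\,dt$ over the step controls satisfies $\|\hat u-u^*\|_1\le M(h+\|r\|_\infty)$.*

*Proof.* The perturbed cost has defect $ch+\|r\|_\infty$, so (a) implies (b) by Corollary 1.

Assume (b). Given a control $u$, choose step controls $w^h$ converging to $u$ in $L^1$ as $h\to0$. By Lemma 4, $J_h(w^h)\to J(u)$. Taking $r=0$ and letting $h\to0$ shows that $J(u^*)\le J(u)$. Thus $u^*$ is a global minimizer.

Next take $r=-\sigma(u-u^*)/|u-u^*|$, where $\sigma>0$, with $r=0$ where $u=u^*$. Comparing $\hat u$ with $w^h$ gives

$$J(u^*)-ch-\sigma M(h+\sigma)\le J_h(\hat u)+\int_Ir^T(\hat u-u^*)\,dt\le J_h(w^h)+\int_Ir^T(w^h-u^*)\,dt.$$

In the limit, $J(u)-J(u^*)\ge\sigma\|u-u^*\|_1-M\sigma^2$. Maximizing over $\sigma$ gives (a) with $\alpha=1/(4M)$. □

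*Remark* 3. The closest predecessors of Corollary 2 concern problems that are affine in the control and have a convex control set. Alt, Felgenhauer, and Seydenschwanz [1] obtain Hölder estimates from a growth condition, and improve the order under a stronger second-order condition. Osmolovskii and Veliov [13] obtain order one under a condition in which the second variation has twice the weight that it has in the Taylor expansion of the cost. That condition is stronger than the one needed for quadratic growth; see [6, §4]. For affine elliptic problems with box constraints, Jork [11] obtains the exponent $1/(\gamma-1)$ under growth conditions in $L^1$. Corollary 2 needs neither affine structure, nor convexity, nor an assumption on the switching set. The proof that (b) implies (a) in Corollary 3 adapts the usual duality between growth and stability under linear perturbations; see, for example, [5].

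We close with two examples. The first is a variant of [7, Remark 9], and it shows why the points $s_i$ are needed.

*Example* 1. Let $U=[-2,2]$, $f=u$, $g=(u^2-1)^2$, and $a=0$. Every measurable $u^*$ with values $\pm1$ is optimal and satisfies (4) with $\alpha=\varepsilon=1$. The discrete local minimizers are exactly the sequences with values $\pm1$.

Let $O\subset I$ be a relatively open set of measure at most $1/2$ that contains the rational points. Put $u^*=1$ on $O$ and $u^*=-1$ elsewhere. On a uniform mesh, the only discrete local minimizer close to the nodal values of $u^*$ is $u_i\equiv1$. Its final state is 1, whereas $x^*(1)\le0$. Theorem 3 supplies another local minimizer, whose state error is $O(h)$.

If instead $U=[-1,1]$ and $g=-u^2$, the same controls still satisfy (4), although the second variation is negative definite.

*Example* 2. Let $\gamma\ge2$ and $U=[-1,1]$. Consider the states $y$ and $z$ with

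$$\dot y=1,\qquad\dot z=u,\qquad y(0)=z(0)=0,\qquad g=|u|^\gamma+yu+z-u,$$

where $g$ is cut off outside a bounded set containing all trajectories. Since $\int_I(tu+z)\,dt=z(1)=\int_Iu\,dt$, we have $J(u)=\|u\|_\gamma^\gamma$. Thus $u^*=0$ satisfies (25), and it satisfies (4) when $\gamma=2$. On a uniform mesh, $h\sum_iz_i=h\sum_i(1-t_{i+1})u_i$, and therefore

$$J_h(u)=h\sum_{i=0}^{N-1}\big(|u_i|^\gamma-hu_i\big).$$

The only local minimizer is $u_i=(h/\gamma)^{1/(\gamma-1)}$. This number is the error in both the control and the final state. Hence the orders in Theorem 3 and Corollary 2 are sharp. Since $J(u)\ge\|u\|_2^\gamma$, Theorem 3 also fails if the exponent 2 in (4) is replaced by any larger exponent.

## Appendix: The coercivity condition.

We verify that Theorem 3 applies in the setting of [7, Thm. 6]. There $U$ is closed and convex, the optimal control $u^*$ is bounded and Riemann integrable, and $f$ and $g$ are twice continuously differentiable near the compact closure $\Gamma$ of $\{(x^*(t),u^*(t)):t\in I\}$.

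Intersect $U$ with a large closed ball. Multiply $f$ and $g$ by a smooth cutoff function that is supported in that neighborhood of $\Gamma$ and equals 1 near $\Gamma$. The assumptions of §2 then hold. These changes affect neither the controls that are uniformly close to $u^*$ nor a small neighborhood of the discrete solutions in Theorem 3.

Let $A=\nabla_xf$, $B=\nabla_uf$, $Q=\nabla^2_{xx}H$, $S=\nabla^2_{xu}H$, and $P=\nabla^2_{uu}H$, all evaluated along $(x^*,u^*,\lambda^*)$. A subscript $i$ denotes the value at $t_i$. The coercivity conditions of [7] require an $\alpha_0>0$, independent of the uniform mesh, such that $p^TP_ip\ge\alpha_0|p|^2$ for $p\in U-U$, and

$$\sum_i\big(y_i^TQ_iy_i+2y_i^TS_ip_i+p_i^TP_ip_i\big)\ge\alpha_0\sum_i|p_i|^2\tag{26}$$

whenever $p_i\in U-U$, $y_{i+1}=y_i+h(A_iy_i+B_ip_i)$, and $y_0=0$.

Take $p_i=p(t_i)$, where $p$ is a difference of two continuous controls. All the coefficients are Riemann integrable. Multiplying (26) by $h$ and letting $h\to0$ therefore gives

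$$\Omega(p):=\int_I\big(y^TQy+2y^TSp+p^TPp\big)\,dt\ge\alpha_0\|p\|_2^2,$$

where $\dot y=Ay+Bp$ and $y(0)=0$. Since $U$ is convex, the continuous controls are dense in $L^2$ among all controls. The inequality thus extends to $p=u-u^*$ for every control $u$.

By (7) and Taylor's formula, as $\|u-u^*\|_\infty\to0$,

$$J(u)-J(u^*)=\int_I\nabla_uH(x^*,u^*,\lambda^*)^T(u-u^*)\,dt+\tfrac12\Omega(u-u^*)+o(\|u-u^*\|_2^2).$$

The integral is nonnegative by the first-order optimality condition. Hence (4) holds.

Finally, the proof in [7] uses the first-order condition $\nabla_uH^T(p-u^*(t_i))\ge0$, $p\in U$, at the nodes. Together with the condition on $P_i$ and Taylor's formula, it gives (13) at every node, once $\alpha$ and $\varepsilon$ are decreased by amounts independent of the mesh. The nodal sample is then a sample from $I_0$, as required in Remark 2.

## REFERENCES

[1] W. ALT, U. FELGENHAUER, AND M. SEYDENSCHWANZ, *Euler discretization for a class of nonlinear optimal control problems with control appearing linearly*, Comput. Optim. Appl., 69 (2018), pp. 825–856.

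[2] I. BÁRÁNY AND V. S. GRINBERG, *On some combinatorial questions in finite-dimensional spaces*, Linear Algebra Appl., 41 (1981), pp. 1–9.

[3] J. F. BONNANS AND A. SHAPIRO, *Perturbation Analysis of Optimization Problems*, Springer-Verlag, New York, 2000.

[4] R. CIBULKA, A. L. DONTCHEV, AND A. Y. KRUGER, *Strong metric subregularity of mappings in variational analysis and optimization*, J. Math. Anal. Appl., 457 (2018), pp. 1247–1282.

[5] A. DOMÍNGUEZ CORELLA AND T. M. LÊ, *On the growth of nonconvex functionals at strict local minimizers*, preprint, 2024.

[6] A. DOMÍNGUEZ CORELLA, M. QUINCAMPOIX, AND V. M. VELIOV, *Strong bi-metric regularity in affine optimal control problems*, arXiv:2511.14475.

[7] A. L. DONTCHEV AND W. W. HAGER, *Lipschitzian stability in nonlinear control and optimization*, SIAM J. Control Optim., 31 (1993), pp. 569–603.

[8] A. L. DONTCHEV AND W. W. HAGER, *The Euler approximation in state constrained optimal control*, Math. Comp., 70 (2001), pp. 173–203.

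[9] A. L. DONTCHEV, W. W. HAGER, AND V. M. VELIOV, *Second-order Runge–Kutta approximations in control constrained optimal control*, SIAM J. Numer. Anal., 38 (2000), pp. 202–226.

[10] W. W. HAGER, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim., 17 (1979), pp. 321–338.

[11] N. JORK, *Finite element error analysis of affine optimal control problems*, ESAIM Control Optim. Calc. Var., 30 (2024), article 60.

[12] N. A. JORK, N. P. OSMOLOVSKII, AND V. M. VELIOV, *Strong metric (sub)regularity in optimal control*, arXiv:2409.19452.

[13] N. P. OSMOLOVSKII AND V. M. VELIOV, *Metric sub-regularity in optimal control of affine problems with free end state*, ESAIM Control Optim. Calc. Var., 26 (2020), article 47.

[14] N. P. OSMOLOVSKII AND V. M. VELIOV, *On the strong subregularity of the optimality mapping in an optimal control problem with pointwise inequality control constraints*, Appl. Math. Optim., 87 (2023), article 43.

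[15] S. SAGER, H. G. BOCK, AND M. DIEHL, *The integer approximation error in mixed-integer optimal control*, Math. Programming, 133 (2012), pp. 1–23.

[16] B. SENDOV AND V. A. POPOV, *The Averaged Moduli of Smoothness*, John Wiley, New York, 1988.
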